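\documentclass[11pt]{article}
\usepackage[hscale=0.7,vscale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{conjecture}{Wishart conjecture for $k$ labels}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{OPT}_{\mathrm{SDP}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{The Price of Efficiency in Online Local Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online local learning we predict the labels of pairs of items, and compete over $T$ rounds with the best assignment of $k$ labels to $n$ items. Christiano showed that for constant $k$ semidefinite programming achieves regret of the optimal order $\sqrt{nT}$. We ask whether efficiency is therefore free, and answer by finding the leading constant.

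Suppose that each pair is presented $o(T/n)$ times. We show that the minimax regret against the semidefinite relaxation is $(1+o(1))\sqrt{2\kappa nT}$, where $\kappa=k-1$ for even $k$ and $\kappa=(k-1)(1-k^{-2})$ for odd $k$, and we attain it in polynomial time. Assuming the hardness of spiked Wishart detection, no efficient learner does better even against true labelings, whereas an inefficient learner can replace $\kappa$ by $\ln k$. For online max-cut with $d$ rounds per item, and no condition on repeated pairs, the regret per item against the relaxation lies between $\sqrt{d-1}$ and $\sqrt d$. Against cuts, an inefficient learner achieves $0.769\sqrt d$ for large $d$, which is within one percent of optimal. Our main tool is a regularizer that caps the diagonal of a resolvent.
\end{abstract}

\section{Introduction}

A learner who predicts how pairs of items will interact never has to exhibit a clustering or a cut. Christiano \cite{christiano} turned this observation into an efficient algorithm which, for a constant number of labels, has the same order of regret as a learner with unlimited computation.

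The number of observations per item needed to reach a given accuracy is proportional to the \emph{square} of the constant hidden in this statement. So we might ask:
\begin{itemize}
\item how much regret is forced by competing with the relaxation,
\item which regularizer incurs exactly that much, and
\item whether a learner who could really solve max-cut would learn any faster.
\end{itemize}
It turns out that the regret against the relaxation is set by the edge of the semicircle law, although nature may choose pairs and payoffs adaptively. Under an average-case hardness conjecture, efficient learners cannot improve on this value. Inefficient learners can, even with two labels.

\subsection{Local Prediction Problems}

\subsubsection{The regret against the relaxation}

There are $n$ items and $k\ge2$ labels. In each of $T$ rounds, nature presents distinct items $i_t,j_t$, the learner chooses a distribution on pairs of labels, and nature reveals a function $c_t:[k]^2\to[-1,1]$. The learner's payoff is the expectation of $c_t$. Write $\OPT$ for the total payoff of the best fixed labeling.

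The relaxation of \cite{christiano} consists of the positive semidefinite matrices $A\in\R^{nk\times nk}$ such that $(a,b)\mapsto A_{(i,a)(j,b)}$ is a probability distribution for all $i,j$. Each such matrix is a strategy, and $\SDP\ge\OPT$ is the payoff of the best one. The \emph{regret against} a benchmark is that benchmark minus the learner's payoff.

Call a sequence \emph{$\delta$-diffuse} if no pair is presented more than $\delta T/n$ times. An average item appears $2T/n$ times, so this says that no single partner takes up much of an average item's experience. A sequence without repeated pairs is $(n/T)$-diffuse. Throughout, $k$ is fixed and implicit constants may depend on it. Put
\[
\nu=\begin{cases}1&k\text{ even},\\ 1-k^{-2}&k\text{ odd},\end{cases}
\qquad\qquad \kappa=(k-1)\nu .
\]

\begin{theorem}\label{upper}
For every sufficiently small $\delta>0$ there is an efficient deterministic strategy whose regret against $\SDP$ on every $\delta$-diffuse sequence is at most
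\[ \bigl(1+O(\delta^{1/32})\bigr)\sqrt{2\kappa nT}. \]
\end{theorem}

\begin{theorem}\label{lower}
Let $\eps,\delta>0$, and let $n$ and $T/n$ be sufficiently large. Every strategy has regret at least $(1-\eps)\sqrt{2\kappa nT}$ against $\SDP$ on some $\delta$-diffuse sequence.
\end{theorem}

\subsubsection{The regret against labelings}

Multiplicative weights over all $k^n$ labelings has regret at most $\sqrt{2nT\ln k}$ against $\OPT$, and $\ln k<\kappa$ for every $k$. To show that efficient learners cannot close this gap we need an assumption. Fix the vertices $s_1,\dots,s_k\in\R^{k-1}$ of a regular simplex, scaled so that
\[ \ip{s_a,s_b}=k\,\mathbf 1[a=b]-1,\qquad \sum_a s_a=0,\qquad \frac1k\sum_a s_as_a^T=I. \]

\begin{conjecture}
Fix $\alpha,\beta\in(0,1)$. Let $N=(k-1)n$, and let $x=N^{-1/2}(s_{\ell(1)},\dots,s_{\ell(n)})$ for a uniformly random labeling $\ell$. Given $\lceil(1-\alpha)N\rceil$ independent samples, no randomized polynomial-time algorithm distinguishes $\mathcal N(0,I)$ from $\mathcal N(0,I-\beta xx^T)$ with error probability $o(1)$.
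\end{conjecture}

For $k=2$ this is the conjecture of Bandeira, Kunisky and Wein \cite{bkw}, who support it with a lower bound against low-degree polynomials. For $k>2$ it is the same statement with random signs replaced by random simplex vertices. The parameters are always below the spectral detection threshold. As is usual for this problem, algorithms may compute with real numbers.

\begin{theorem}\label{hard}
Assume the Wishart conjecture for $k$ labels. For every $\eps>0$ there is an $m$ such that no efficient strategy, even a randomized one, has expected regret at most $(1-\eps)\sqrt{2\kappa nT}$ against $\OPT$ for all large $n$ and all sequences that present each pair exactly $m$ times.
\end{theorem}

These sequences are $\frac2{n-1}$-diffuse. So under the conjecture, Theorem~\ref{upper} gives the best constant available to an efficient learner against either benchmark.

\subsection{Examples}

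\subsubsection{Online max-cut}

Here the labels are $\pm1$ and $c_t(a,b)=y_tab$ for a sign $y_t$. In effect the learner predicts a number $p_t\in[-1,1]$ and receives $y_tp_t$. We have $\kappa=1$, and the proofs of Theorems~\ref{lower} and~\ref{hard} for $k=2$ use only payoffs of this form.

We can say more if each item has its own horizon, that is, if the learner knows that item $i$ will appear at most $d_i$ times. Nature still chooses the pairs as the game proceeds, and may now repeat them freely.

\begin{theorem}\label{anchor}
There is an efficient strategy for online max-cut whose regret against $\SDP$ is at most $\sum_i\sqrt{d_i}$, up to an arbitrarily small numerical error. If all $d_i$ equal a fixed $d\ge2$ and $n\to\infty$, every strategy has worst-case regret at least $(1-o(1))\,n\sqrt{d-1}$ against $\SDP$.
\end{theorem}

For independent standard gaussians $g_{ij}$, the limit
\[ P_*=\lim_{q\to\infty}q^{-3/2}\,\E\max_{x\in\{\pm1\}^q}\sum_{i<j}g_{ij}x_ix_j \]
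exists and is given by the Parisi formula \cite{ac}. Numerically $P_*\approx0.763$.

\begin{theorem}\label{cuts}
If all $d_i$ equal $d$ and $n,d\to\infty$, the minimax regret of online max-cut against $\OPT$ is eventually between $(P_*-o(1))\,n\sqrt d$ and $0.769\,n\sqrt d$.
\end{theorem}

When $T=nd/2$ we have $\sqrt{2nT}=n\sqrt d$. So under the conjecture, the best guarantee of an efficient learner calls for between $1.69$ and $P_*^{-2}\approx1.72$ times as many observations per item as the best guarantee of an unrestricted one.

\subsubsection{More labels}

For general $k$ the corresponding ratio is at least $\kappa/\ln k$. Christiano suggested that a better regularizer on the same relaxation might give regret $O(\sqrt{nT\log k})$. Theorem~\ref{lower} shows unconditionally that no such bound holds against the relaxation.

\subsection{Motivation}

If nature plays random signs, no learner earns anything on average, and the regret is the value of a random semidefinite program. With $d$ signs per row, that value is governed by the spectral edge
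\[ 2\sqrt d=\min_{g>0}\,(1/g+dg). \]
The minimizer $g=1/\sqrt d$ is the diagonal entry of the resolvent at the edge. This suggests maintaining a dual solution whose resolvent never has a larger diagonal than it would on the random instance.

An adaptive opponent can do something that random signs cannot, which is to seek out the few pairs on which the resolvent has large off-diagonal entries. Much of our analysis goes into paying for those rounds.

\subsection{Relaxations}

The matrices $A$ are all singular, so we change coordinates. We work in $\R^{1+(k-1)n}$, with a distinguished coordinate $0$ and a block of $k-1$ coordinates for each item. For a matrix $Z$ we write $Z_{ij}$ for its blocks, $|Z|$ for its Frobenius norm and $\|Z\|$ for its operator norm. Let $w_{ia}$ be the vector with $1/k$ in coordinate $0$, with $s_a/k$ in block $i$, and with zeros elsewhere. Define
\[ \X=\{X\succeq0:\ X_{00}=1,\ \ w_{ia}^TXw_{jb}\ge0\text{ for all }i,j,a,b\}. \]

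The formula $A_{(i,a)(j,b)}=w_{ia}^TXw_{jb}$ maps $\X$ into the relaxation, because $\sum_aw_{ia}$ is the $0$th basis vector. It is also onto. If $A$ is the Gram matrix of vectors $v_{ia}$, the sums $\sum_av_{ia}$ have all inner products equal to $1$, so they equal a single unit vector $v_0$. We can then take $X$ to be the Gram matrix of $v_0$ and the vectors $\sum_a(s_a)_hv_{ia}$ for $1\le h<k$.

We have $I\in\X$, and every $X\in\X$ satisfies
\begin{equation}\label{trace}
\tr X_{ii}=\sum_{a,b}\ip{s_a,s_b}A_{(i,a)(i,b)}\le k-1 .
\end{equation}
A round with pair $(i,j)$ and payoff function $c$ pays $\frac12\ip{E,X}$ to the strategy $X$, where
\[ E=\sum_{a,b}c(a,b)\,(w_{ia}w_{jb}^T+w_{jb}w_{ia}^T). \]
With $\val(Z)=\max_{X\in\X}\ip{Z,X}$, we therefore have $\SDP=\frac12\val(\sum_tE_t)$.

For max-cut, $\SDP$ is the maximum of $\sum_ty_t\ip{v_{i_t},v_{j_t}}$ over unit vectors. Indeed $X_{ii}\le1$ by \eqref{trace}, and $1\oplus Q\in\X$ for every correlation matrix $Q$.

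\subsection{Related work}

Hazan, Kale and Shalev-Shwartz \cite{hks} obtained regret $O(\sqrt{nT\log n})$ for online max-cut. Christiano \cite{christiano} obtained $O(\sqrt{k^3nT})$ with the log determinant. Awasthi, Charikar, Lai and Risteski \cite{aclr} improved its analysis to $O(\sqrt{knT})$, and showed under the planted clique conjecture that the exponent of $k$ is optimal. Their hard instances have polynomially many labels. To our knowledge, earlier work gives neither a leading constant nor a computational gap for max-cut.

The minimization above is the scalar case of Lehner's formula for the norm of a free operator \cite{lehner}. Bandeira, Boedihardjo and van Handel \cite{bbvh} showed that free models describe gaussian matrices up to an error depending on the dimension. Wang, Lau and Zhou \cite{wlz} derandomized such bounds by replacing the unrevealed randomness with a free operator, and Kathuria \cite{kathuria} uses potentials related to Lehner's formula in matrix discrepancy. Our potentials are in the same spirit. In those algorithms, however, the signs are chosen by the algorithm. Here an opponent chooses both the matrices and the signs, and our relative error does not grow with the dimension. The barrier $\tr M^{-1}$ is due to Batson, Spielman and Srivastava \cite{bss}, and was recognized as a regularizer by Allen-Zhu, Liao and Orecchia \cite{alo}.

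Our lower bounds adapt known constructions. Theorem~\ref{lower} extends to $k$ labels the evaluation of a gaussian semidefinite program by Montanari and Sen \cite{ms}. Theorem~\ref{hard} combines the quiet planting of \cite{bkw} with the idea, used in \cite{aclr}, of treating a learner's payoff as a test statistic. The upper bound in Theorem~\ref{cuts} is an online analog of the one-step replica symmetry breaking bounds of Guerra \cite{guerra} and Franz and Leone \cite{fl}, which concern random instances. Chen, Shi and Trevisan \cite{cst} found a related constant-factor gap between cut and spectral sparsifiers.

\section{Our algorithms}

\subsection{Follow-the-Regularized Leader in dual form}

Let $f$ be a nonnegative differentiable convex function on positive definite matrices. Let $J$ be $\eta$ times the sum of the past matrices $E_t$, and consider
\[ \Psi=\min_{M\succ0}\ \val(J+M)+f(M). \]
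Clearly $\Psi\ge\val(J)$. At a minimizer, $X=-\nabla f(M)$ is a subgradient of $\val$, so it belongs to $\X$ and can be played. This is follow-the-regularized-leader with the regularizer $X\mapsto\inf_M\,\ip{M,X}+f(M)$.

When $J$ increases by $\eta E$ we can replace $M$ by $M-\eta E$, which leaves the first term unchanged. So we only need to bound the growth of $f$.

\subsection{Capping the resolvent}

Set $\eps=\delta^{1/32}$, and associate with $M$ the matrices
\[ G=M^{-1},\qquad H=(M+\eps^2I)^{-1}. \]
For weights $r_{ij}=r_{ji}\in[0,1]$, we take
\[ f_r(M)=\eps\tr G+C(H)+\eps^{17}\,\Gamma_r(H), \]
where
\[
C(H)=\eps^{-6}H_{00}+\eps^{-1}\sum_l\bigl|(H_{ll}-I)_+\bigr|^2,\qquad
\Gamma_r(H)=\sum_{i<j}r_{ij}\sum_l|H_{il}|^4|H_{jl}|^4 .
\]
Here $i,j,l$ range over items, and $Z_+$ is the positive part of a symmetric matrix $Z$.

The first term is a weak barrier. The second is the \emph{cap}, which keeps each diagonal block of the resolvent from rising much above $I$. The third is a \emph{reserve}, in which $r_{ij}$ is the fraction of the permitted appearances of the pair $\{i,j\}$ that remain. A round is expensive only if rows $i$ and $j$ of $H$ are large in the same place, and in that case lowering $r_{ij}$ releases enough to pay for it.

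\begin{algorithm}
Set $\eta=\sqrt{(k-1)n/(2\nu T)}$, $m=\delta T/n$, $J=0$, and $r_{ij}=1$ for all pairs\;
\For{$t=1,\dots,T$}{
Let $M$ minimize $\val(J+M)+f_r(M)$, and put $X_t=-\nabla f_r(M)$\;
Play $(a,b)$ with probability $w_{i_ta}^TX_tw_{j_tb}$\;
Add $\eta E_t$ to $J$, and subtract $1/m$ from $r_{i_tj_t}$\;
}
\caption{The capped resolvent}
\end{algorithm}

If a $\delta$-diffuse sequence exists, then $m\ge1$ and $T\le m\binom n2$. For small $\delta$ we may therefore assume
\begin{equation}\label{params}
n\ge\eps^{-32},\qquad m\eta^2=O(\eps^{32}),\qquad \eta\le\eps^4 .
\end{equation}
Diffuseness also keeps the weights $r_{ij}$ nonnegative.

\subsection{Analysis of the regularizer}

The reserve is not convex, but the barrier dominates it. The following lemma is proved in the appendix.

\begin{lemma}\label{reserve}
Let $g(M)=\eps^{17}\Gamma_r(H)$. Then $-\eps^2G^2\preceq\nabla g(M)\preceq\eps^2G^2$, and both of the functions $\eps^2\tr G\pm g$ are convex in $M$.
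\end{lemma}

The function $|(Z-I)_+|^2$ is the squared distance from $Z$ to the convex set $\{Z'\preceq I\}$. It is convex, and its gradient $2(Z-I)_+$ is positive semidefinite and $2$-Lipschitz. Since inversion is operator convex, $C(H)$ is convex in $M$. Hence $f_r$ is strictly convex.

Since $I\in\X$, the objective is at least $\tr(J+M)+\eps\tr M^{-1}$. Comparing with $M=I$ shows that the minimum is attained, in a region where $\tr M$ and $\tr M^{-1}$ are polynomially bounded. There the objective is strongly convex and $\nabla f_r$ is Lipschitz, with polynomial parameters. The ellipsoid method thus finds $X_t$ to any inverse polynomial accuracy in polynomial time. This changes the total payoff negligibly, so we analyze the exact minimizer.

Let $D=\nabla C(H)$. It is block diagonal and positive semidefinite, with $D_{00}=\eps^{-6}$ and $D_{ll}=2\eps^{-1}(H_{ll}-I)_+$. Put $Y=\eps G^2+HDH$, so that $X=Y-\nabla g$.

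\begin{lemma}\label{bounds}
At the minimizer, $(1-\eps)Y\preceq X$. Moreover:
\begin{enumerate}
\item[(a)] every row of $H$ has squared length $O(1/\eps)$;
\item[(b)] every entry of $G-H$ is $O(\eps)$;
\item[(c)] $H_{ll}\preceq(1+O(\eps))I$ for every item $l$;
\item[(d)] every entry in row $0$ of $H$ is $O(\eps^{3/2})$.
\end{enumerate}
In particular all entries of $G$ and $H$ are $O(1)$.
\end{lemma}

\begin{proof}
The first claim follows from $\nabla g\preceq\eps^2G^2\preceq\eps Y$. By \eqref{trace}, the diagonal entries of $Y$ are therefore $O(1)$. Now (a) follows from $H^2\preceq G^2\preceq Y/\eps$, and (b) from $0\preceq G-H=\eps^2GH\preceq\eps Y$.

We also have $H_{ll}D_{ll}H_{ll}\preceq Y_{ll}$. An eigenvalue $\lambda>1$ of $H_{ll}$ thus satisfies $2\eps^{-1}(\lambda-1)\lambda^2=O(1)$, which gives (c). In the same way $\eps^{-6}H_{00}^2\le Y_{00}$, so $H_{00}=O(\eps^3)$. This gives (d), since $H\succeq0$.
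\end{proof}

Now fix a round with pair $(i,j)$ and matrix $E$. Let $M'=M-\eta E$, with associated matrices $G'$ and $H'$. The matrix $E$ has bounded entries and is supported on coordinate $0$ and blocks $i,j$. By Lemma~\ref{bounds}, $\|G^{1/2}EG^{1/2}\|=O(1)$. So $M'$ lies between $(1\pm O(\eta))M$ in the semidefinite order. It follows that $M'\succ0$, that
\begin{equation}\label{stable}
H'\preceq G'\preceq(1+O(\eta))G,
\end{equation}
and that $H'-H$ lies between $\pm O(\eta)H$ and so has entries $O(\eta)$.

\begin{lemma}\label{growth}
Let $\theta=\max_l|H_{il}||H_{jl}|$. Then
\[ f_r(M')\le f_r(M)+\eta\ip{E,X}+\eta^2\Bigl(2\nu+O\bigl(\eps+\sqrt\theta+\theta/\eps^2\bigr)\Bigr). \]
\end{lemma}

\begin{proof}
The linear term in the expansion of $f_r(M')$ around $M$ is $\eta\ip{E,X}$. We bound the remainder using the identities
\[ G'=G+\eta GEG+\eta^2GEG'EG,\qquad H'=H+\eta HEH+\eta^2HEH'EH. \]
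The remainder of $\tr G$ is $\eta^2\tr(G^2EG'E)$. By Lemma~\ref{reserve}, the remainder of $g$ is at most $\eps^2$ times this. By the Lipschitz bound on $\nabla C$, the remainder of $C(H)$ is at most
\[ \eta^2\tr(HDH\,EH'E)+\eps^{-1}\sum_l|H'_{ll}-H_{ll}|^2. \]
Using \eqref{stable} and $(1-\eps)Y\preceq X$, the three remainders add up to at most
\begin{equation}\label{two}
(1+O(\eps))\,\eta^2\ip{G,EXE}+\eps^{-1}\sum_l|H'_{ll}-H_{ll}|^2 .
\end{equation}

Consider the first term. The rows of $E$ in block $i$ form the matrix $\sum_bu_bw_{jb}^T$, where $u_b=\frac1k\sum_ac(a,b)s_a$. The squared length of $u_b$ is the variance of $c(a,b)$ for a uniformly random $a$. The variance of $k$ numbers in $[-1,1]$ is convex in those numbers, so it is largest when they are signs, as evenly split as possible. Hence $|u_b|^2\le\nu$. The numbers $w_{jb}^TXw_{jb'}$ form a probability distribution, so
\[ \tr(EXE)_{ii}=\sum_{b,b'}\ip{u_b,u_{b'}}\,w_{jb}^TXw_{jb'}\le\nu, \]
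and likewise for $j$. The matrix $EXE$ is positive semidefinite, has bounded entries, and is supported on coordinate $0$ and blocks $i,j$. Parts (b)--(d) of Lemma~\ref{bounds} now give
\[ \ip{G,EXE}\le2\nu+O(\eps+|H_{ij}|). \]
Since $H\succeq0$ we have $|H_{ij}|=O(\max(|H_{ii}|,|H_{jj}|))$. Taking $l=i$ or $l=j$ in the definition of $\theta$ shows that $|H_{ij}|^2=O(\theta)$.

For the second term, put $\rho_l^2=|H_{0l}|^2+|H_{il}|^2+|H_{jl}|^2$. Then $\rho_l=O(1)$, and $\sum_l\rho_l^2=O(1/\eps)$ by (a). Because $E_{ii}=E_{jj}=0$,
\[ |(HEH)_{ll}|=O\bigl(|H_{il}||H_{jl}|+|H_{0l}|\rho_l\bigr)=O\bigl((\sqrt\theta+\eps^{3/2})\rho_l\bigr). \]
Also $|(HEH'EH)_{ll}|=O(\rho_l)$. As $\eta\le\eps^4$, the second term of \eqref{two} is $O(\eta^2(\theta+\eps^3)/\eps^2)$.
\end{proof}

The reserve now removes the dependence on $\theta$.

\begin{lemma}\label{step}
If $r'$ denotes the weights after the round, then
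\[ f_{r'}(M')\le f_r(M)+\eta\ip{E,X}+(2\nu+O(\eps))\eta^2. \]
\end{lemma}

\begin{proof}
We have
\[ f_{r'}(M')=f_r(M')-\frac{\eps^{17}}m\sum_l|H'_{il}|^4|H'_{jl}|^4 . \]
If $\theta\le\eps^3$, the claim follows from Lemma~\ref{growth}. Otherwise some $l$ has $|H'_{il}||H'_{jl}|\ge\eps^3-O(\eta)\ge\eps^3/2$. The subtracted term is then at least $\eps^{29}/(16m)$, which is $\Omega(\eta^2/\eps^3)$ by \eqref{params}. The error term in Lemma~\ref{growth} is only $O(\eta^2/\eps^2)$, since $\theta=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\Psi_t$ be the minimum of the objective after $t$ rounds. At $M=I$ the matrix $H$ is diagonal and $H\preceq I$, so $\Gamma_r(H)=0$ and $C(H)\le\eps^{-6}$. By \eqref{trace} and \eqref{params}, $\Psi_0\le(1+O(\eps))(k-1)n$. Using $M'$ as a candidate minimizer, Lemma~\ref{step} gives
\[ \Psi_t\le\Psi_{t-1}+\eta\ip{E_t,X_t}+(2\nu+O(\eps))\eta^2 . \]
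Finally $\Psi_T\ge2\eta\,\SDP$. The regret is therefore at most
\[ (1+O(\eps))\Bigl(\frac{(k-1)n}{2\eta}+\nu\eta T\Bigr)=(1+O(\eps))\sqrt{2\kappa nT}.\qedhere \]
\end{proof}

\subsection{Max-cut with a horizon for each item}

In this subsection $J_{ij}$ is the sum of the signs seen so far on the pair $\{i,j\}$, and $\sigma_i$ is the number of appearances that item $i$ has left. Write $1_{ij}$ and $1_i$ for unit changes in these quantities. Suppose that a function $\Phi(J,\sigma)$ is at least the benchmark, is $1$-Lipschitz in each $J_{ij}$, and satisfies
\begin{equation}\label{admissible}
\tfrac12\Phi(J+1_{ij},\sigma)+\tfrac12\Phi(J-1_{ij},\sigma)\le\Phi(J,\sigma+1_i+1_j).
\end{equation}
Following Cover \cite{cover} (see also \cite{rss}), we predict
\[ p=\tfrac12\Phi(J+1_{ij},\sigma)-\tfrac12\Phi(J-1_{ij},\sigma)\in[-1,1], \]
where $\sigma$ has already been decreased for the current round. Whichever sign $y$ appears, $\Phi$ rises by at most $yp$. So the regret is at most the initial value of $\Phi$.

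To compete with the relaxation, we pull each item toward its own \emph{anchor}, with a force that fades as its rounds are used up:
\[ \Phi(J,\sigma)=\max\ \sum_{i<j}J_{ij}\ip{v_i,v_j}+\sum_i\sqrt{\sigma_i}\,\ip{v_i,e_i}. \]
The maximum is over unit vectors $v_i$ and orthonormal vectors $e_i$ in a Euclidean space of any dimension. This is a semidefinite program of size $2n$. It is $1$-Lipschitz, it is at least $\SDP$ (take anchors orthogonal to all the $v_i$), and its initial value is $\sum_i\sqrt{d_i}$. The upper bound in Theorem~\ref{anchor} thus follows from the next lemma.

\begin{lemma}
This function satisfies \eqref{admissible}.
\end{lemma}

\begin{proof}
Take optimal vectors $v_l^\pm$ for $J\pm1_{ij}$ in a space $V$. After a rotation they share the same anchors $e_l$. Write $v_l^\pm=u_l\pm z_l$, so that $u_l\perp z_l$ and $v_l=(u_l,z_l)$ is a unit vector in $V\oplus V$. The left side of \eqref{admissible} equals
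\begin{equation}\label{merged}
\sum_{l<l'}J_{ll'}\ip{v_l,v_{l'}}+\sum_l\sqrt{\sigma_l}\,\ip{u_l,e_l}+\ip{z_i,u_j}+\ip{z_j,u_i}.
\end{equation}

We claim that there are orthogonal vectors $a,b\in V$ of length at most $1$ with $\ip{z_i,a}=\ip{z_i,u_j}$ and $\ip{z_j,b}=\ip{z_j,u_i}$. If $u_i$ or $u_j$ vanishes, take $a=u_j$ and $b=u_i$. Otherwise let $\hat u_i,\hat u_j$ be their normalizations, put $\rho=\ip{\hat u_i,\hat u_j}$ and $\lambda=\rho/(1+\sqrt{1-\rho^2})$, and take
\[ a=|u_j|(\hat u_j-\lambda\hat u_i),\qquad b=|u_i|(\hat u_i-\lambda\hat u_j). \]
These are orthogonal because $\rho(1+\lambda^2)=2\lambda$. They have length at most $1$ because $\lambda$ lies between $0$ and $\rho$. This proves the claim.

By lengthening $a$ and $b$, and reversing them if necessary, we can make them orthonormal without decreasing $\ip{z_i,a}$ or $\ip{z_j,b}$. (A zero vector is replaced by a unit vector orthogonal to the other one.) Now use the anchors
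\[ e_i'=\frac{(\sqrt{\sigma_i}\,e_i,\ a)}{\sqrt{\sigma_i+1}},\qquad e_j'=\frac{(\sqrt{\sigma_j}\,e_j,\ b)}{\sqrt{\sigma_j+1}},\qquad e_l'=(e_l,0)\quad(l\ne i,j). \]
They are orthonormal, and together with the $v_l$ they show that $\Phi(J,\sigma+1_i+1_j)$ is at least \eqref{merged}.
\end{proof}

To compete with cuts, we replace the anchors by random fields. Let $h_i$ be a sum of $\sigma_i$ independent random signs, independently for each $i$, and for $\mu>0$ put
\[ \Phi_\mu(J,\sigma)=\frac1\mu\ln\E\exp\Bigl(\mu\max_{x\in\{\pm1\}^n}\Bigl[\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Bigr]\Bigr)-\frac{\ln\cosh\mu}{2\mu}\sum_i\sigma_i . \]
This is $1$-Lipschitz, and substituting the best cut for the maximizer shows that it is at least $\OPT$.

\begin{lemma}
The function $\Phi_\mu$ satisfies \eqref{admissible}.
\end{lemma}

\begin{proof}
Let $y,\xi,\xi'$ be independent random signs. By concavity of the logarithm, and by conditioning on $h$, it suffices to show that every $F:\{\pm1\}^n\to\R$ satisfies
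\[ \cosh\mu\cdot\E\,e^{\mu\max_x[F(x)+yx_ix_j]}\le\E\,e^{\mu\max_x[F(x)+\xi x_i+\xi'x_j]} . \]
Let $x^\pm$ be maximizers on the left for $y=\pm1$. If $x^+_ix^+_j=x^-_ix^-_j$, then $F(x^+)=F(x^-)$ and the left side is $e^{\mu F(x^+)}\cosh^2\mu$. We obtain the same value on the right by using $x^+$.

Otherwise $x^+$ and $x^-$ differ in exactly one of the two coordinates, say $i$. On the right, use whichever has $x_i=\xi$. This gives $\frac12(e^{\mu F(x^+)}+e^{\mu F(x^-)})\,e^\mu\cosh\mu$, which is at least the left side.
\end{proof}

Take all horizons equal to $d$ and $\mu=a/\sqrt d$. For a standard gaussian $\gamma$ we have $\E e^{a|\gamma|}=2e^{a^2/2}\Pr[\gamma\le a]$. By the central limit theorem and uniform subgaussian tails, the initial value of $\Phi_\mu$ divided by $n\sqrt d$ tends to
\[ \frac1a\ln\E e^{a|\gamma|}-\frac a4=\frac a4+\frac{\ln(2\Pr[\gamma\le a])}a . \]
At $a=0.8$ this is $0.7688\ldots$, which proves the upper bound in Theorem~\ref{cuts}.

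\section{Lower bounds}

\subsection{Random payoffs}

Let $c^\circ$ be a circulant $k\times k$ sign matrix with $\lceil k/2\rceil$ positive entries in each row. Its rows and columns have a common mean $\bar c$, and $1-\bar c^2=\nu$. A \emph{random payoff} is obtained by permuting the rows and the columns of $c^\circ$ independently at random, and multiplying by a random sign $\xi$. It can be written as
\[ c(a,b)=\xi\bar c+s_a^T\hat c\,s_b,\qquad\text{where }\ \hat c=k^{-2}\sum_{a,b}c(a,b)s_as_b^T\ \text{ and }\ |\hat c|^2=\nu . \]
Permutations of the simplex act absolutely irreducibly on $\R^{k-1}$. By Schur orthogonality the entries of $\hat c$ are uncorrelated, with mean $0$ and variance $\nu/(k-1)^2$.

A \emph{tournament} on $q$ items presents each pair $m$ times, with independent random payoffs. Every learner has expected payoff $0$. Let $N=(k-1)q$, and let $Z$ be the symmetric $N\times N$ matrix with zero diagonal blocks whose block $Z_{ij}$, for $i<j$, is $(k-1)/\sqrt{\nu m}$ times the sum of the matrices $\hat c$ on that pair. If $Q$ is obtained from $X\in\X$ by deleting coordinate $0$, the total payoff of $X$ is
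\begin{equation}\label{tournament}
\bar c\sum_t\xi_t+\sqrt{\kappa mq^3}\cdot\frac{\ip{Z,Q}}{2N^{3/2}} .
\end{equation}

Let $W$ be an $N\times N$ GOE matrix with off-diagonal variance $1$. We use the following standard facts \cite{bs}. Its eigenbasis is uniformly random and independent of its eigenvalues. With probability $1-o(1)$ we have $\|W\|=(2+o(1))\sqrt N$, and its largest $\lceil\alpha N\rceil$ eigenvalues are at least $(\lambda_\alpha-o(1))\sqrt N$, where $\lambda_\alpha\to2$ as $\alpha\to0$.

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $P$ project onto the top $\lceil\alpha N\rceil$ eigenvectors of $W$, and put $Q=(1-\alpha)P/\alpha$. By concentration on the sphere, with probability $1-o(1)$ all entries of $Q-(1-\alpha)I$ are $o(1)$ as $q\to\infty$. On this event $1+s_a^TQ_{ij}s_b\ge\alpha-o(1)$ for all $i,j,a,b$, so $1\oplus Q\in\X$. Moreover, with probability $1-o(1)$,
\[ \ip{W,Q}\ge\bigl((1-\alpha)\lambda_\alpha-o(1)\bigr)N^{3/2}, \]
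and the diagonal blocks contribute $O(N)$ to this sum.

For fixed $q$ and $m\to\infty$, the matrix $Z$ converges in distribution to $W$ with its diagonal blocks removed. The maximum of $\ip{Z,Q}$ over $\X$ is continuous and nonnegative. So we can fix a small $\alpha$, and then a large $q>1+4/\delta$, such that by \eqref{tournament} a tournament has $\E\,\SDP\ge(1-\eps/2)\sqrt{\kappa mq^3}$ for all large $m$.

Run $\lfloor n/q\rfloor$ disjoint tournaments with $m=\lfloor2T/(n(q-1))\rfloor$. The solutions $1\oplus Q$ above combine by taking the direct sum of the matrices $Q$. Spread the remaining rounds evenly over all pairs, with zero payoffs. For large $n$ and $T/n$ the sequence is $\delta$-diffuse, and the expected regret is at least $(1-\eps)\sqrt{2\kappa nT}$.
\end{proof}

The lower bound in Theorem~\ref{cuts} uses the same tournaments, with $k=2$ and $m=\lfloor d/(q-1)\rfloor$. By the central limit theorem and the definition of $P_*$, each has $\E\,\OPT\ge(P_*-\eps)\sqrt{mq^3}$ when $q$ and then $m$ are large.

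For the lower bound in Theorem~\ref{anchor} we use the Alon--Boppana construction \cite{nilli}. Present once each edge of a $d$-regular graph of girth greater than $2L+1$, with random signs. Let $v_i$ have a coordinate for each vertex. At a vertex whose distance $s$ from $i$ satisfies $1\le s\le L$, this coordinate is $(Ld(d-1)^{s-1})^{-1/2}$ times the product of the signs on the path from $i$. Elsewhere it is $0$. These are unit vectors.

For an edge $ij$ and $1\le s<L$, there are $(d-1)^s$ vertices at distance $s$ from $i$ and $s+1$ from $j$, and equally many with $i$ and $j$ exchanged. Hence $y_{ij}\ip{v_i,v_j}=2(1-1/L)\sqrt{d-1}/d$. The regret per item is thus at least $(1-1/L)\sqrt{d-1}$ in expectation. Such graphs exist for every $L$, and disjoint copies cover all but $o(n)$ of the items.

\subsection{Planted payoffs}

We now hide a labeling that is almost as good as the relaxation. The first lemma is the quiet planting of \cite{bkw}, and the second turns gaussians into payoffs. Both are proved in the appendix. From here on $q=n$.

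\begin{lemma}\label{plant}
For every $\eps>0$ there are $\alpha,\beta\in(0,1)$ and an efficient randomized map from the samples in the Wishart problem to a symmetric matrix $W$, with the following properties. In the null case $W$ is a GOE matrix. In the planted case $x^TWx\ge(2-\eps/2)\sqrt N$ with probability $1-o(1)$.
\end{lemma}

\begin{lemma}\label{round}
For every $\eps>0$ there are an $m$ and an efficient randomized map from $W$ to a list of $m$ signed and permuted copies of $c^\circ$ for each pair, with the following property. If $W$ is a GOE matrix, the output is distributed as a tournament, and $\|Z-W\|\le\frac\eps2\sqrt N$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{hard}]
Suppose that such a strategy exists. Apply the two maps to the samples, and estimate the strategy's expected payoff on the resulting sequence to within $\pm1$ by running it polynomially many times. Answer ``planted'' if $\|Z-W\|>\frac\eps2\sqrt N$, or if $|\sum_t\xi_t|>n^{5/4}$, or if the estimate exceeds $n^{5/4}$.

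In the null case, the payoff and $\sum_t\xi_t$ are martingales with second moment at most $T=O(n^2)$. So each of the three events has probability $o(1)$.

In the planted case, suppose that the first two events fail. The planted labeling has $Q=Nxx^T$, so with probability $1-o(1)$ it satisfies $\ip{Z,Q}\ge(2-\eps)N^{3/2}$. Since $mn^3\ge2nT$, equation \eqref{tournament} gives $\OPT\ge(1-\eps/2)\sqrt{2\kappa nT}-n^{5/4}$. The regret bound then forces an expected payoff of $\Omega(\eps n^{3/2})$, and the third event occurs. This contradicts the conjecture.
\end{proof}

\section{Conclusion}

\subsection{Further work}

\subsubsection{Heavily repeated pairs}

We have not found the constant when pairs may be repeated freely and the individual horizons are unknown. For max-cut the log determinant comes within $11\%$ of our lower bound, as follows.

On correlation matrices, take the regularizer $\frac1{2s^2}\ln\det((1-s)I+sX)$, whose range is at most $\frac n{2s^2}\ln\frac1{1-s}$. Its Bregman divergence is $s^{-2}$ times a relative entropy between gaussians. Passing to the marginal on $i,j$, and using that $-\frac12\ln(1-z^2)$ has second derivative at least $1$, bounds this divergence below by $\frac12(X_{ij}-X'_{ij})^2$. The usual analysis then gives regret $s^{-1}\sqrt{nT\ln\frac1{1-s}}$, which is less than $1.11\sqrt{2nT}$ at $s=0.7$. We do not know whether heavy repetition really helps nature.

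\subsubsection{The Ramanujan and Parisi values}

Theorems~\ref{anchor} and~\ref{cuts} each leave a small interval, whose lower end comes from random signs on a fixed graph. Is the regret per item against the relaxation exactly $\sqrt{d-1}$? Is the regret against cuts asymptotic to $P_*\sqrt d$? A positive answer to the second question would presumably need an online form of full replica symmetry breaking.

\subsubsection{Sparse hard instances}

In the instances of Theorem~\ref{hard} each item appears $\Theta(n)$ times. It would be good to derive the same gap, from the same conjecture, with a large constant number of appearances per item.

\subsection{Discussion}

On diffuse sequences, an adaptive opponent can force asymptotically no more regret against the relaxation than random payoffs do. Under the Wishart conjecture, the same amount is forced on every efficient learner by labelings alone. Predicting locally thus avoids most of the difficulty of global optimization, and what remains can be measured: for max-cut it costs about $70\%$ more observations.

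\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{reserve}]
Put $L=\sqrt k\,\eps^{-2}$. Then $\|H\|\le L$, and $\sum_i|H_{il}|^2\le L^2$ for each $l$. Regard all the blocks $H_{il}$ as independent variables. The gradient of $\Gamma_r$ has blocks
\[ K_{il}=4|H_{il}|^2H_{il}\sum_{j\ne i}r_{ij}|H_{jl}|^4,\qquad\text{so}\qquad |K_{il}|\le4L^4|H_{il}|^3 . \]
The row and column sums of the numbers $|K_{il}|$ are at most $4L^7$, so $\|K\|\le4L^7$. Replace $K$ by its symmetric part, which obeys the same bound. For small $\eps$ we have $36\eps^{17}L^7\le\eps^2$. The first claim follows from $\nabla g=-\eps^{17}HKH$ and $H^2\preceq G^2$.

In a direction $Z$, the first two derivatives of $|H_{il}|^4$ are at most $4|H_{il}|^3|Z_{il}|$ and $12|H_{il}|^2|Z_{il}|^2$ in absolute value. By Cauchy--Schwarz, the second derivative of $\Gamma_r$ is therefore at most
\[ \sum_l\sum_{i\ne j}\Bigl(12|H_{il}|^2|Z_{il}|^2|H_{jl}|^4+16|H_{il}|^3|Z_{il}||H_{jl}|^3|Z_{jl}|\Bigr)\le28L^6|Z|^2 \]
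in absolute value. Along the line $M-sB$, the first two derivatives of $H$ are $HBH$ and $2HBHBH\succeq0$. Since $|HBH|^2\le L\tr(HBHBH)$, the chain rule gives
\[ |g''|\le\eps^{17}(28L^7+8L^7)\tr(H^2BHB)\le\eps^2\tr(G^2BGB), \]
where we used $H\preceq G$ and $H^2\preceq G^2$. The second derivative of $\eps^2\tr G$ along this line is $2\eps^2\tr(G^2BGB)$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{plant}]
Let $U$ have the samples as its rows, and let $V$ be their span. Draw the eigenvalues of a GOE matrix. Assign the largest $N-\dim V$ of them to a uniformly random orthonormal basis of $V^\perp$, and the rest to a uniformly random orthonormal basis of $V$. In the null case $V$ is a uniformly random subspace, so the resulting matrix $W$ is a GOE matrix.

In the planted case, the following hold with probability $1-o(1)$. First, $|Ux|^2\le(1-\beta)N$. Second, $UU^T\succeq U(I-xx^T)U^T$, and the latter is a standard Wishart matrix with $N-1$ degrees of freedom. Its least eigenvalue is $(1-\sqrt{1-\alpha}+o(1))^2N\ge\alpha^2N/4$ \cite[Chapter 5]{bs}. The projection of $x$ onto $V$ thus has squared length
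\[ x^TU^T(UU^T)^{-1}Ux\le4(1-\beta)/\alpha^2 . \]
With $\beta=1-\alpha^3$ we get $x^TWx\ge((1-4\alpha)\lambda_\alpha-8\alpha-o(1))\sqrt N$. It remains to take $\alpha$ small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{round}]
As $m\to\infty$, a block $Z_{ij}$ of a tournament converges in distribution to a standard gaussian block, and it has the same second moments. So for any $\tau>0$ and large $m$, the two can be coupled with $\E|Z_{ij}-W_{ij}|^2\le\tau^2$. Since $Z_{ij}$ takes finitely many values, the optimal coupling is given by a fixed partition of the gaussian's range into finitely many polyhedra. Apply it to each block $W_{ij}$ with $i<j$, and then sample the $m$ payoffs from their conditional law given $Z_{ij}$. This takes constant time per pair, and turns a GOE matrix into a tournament.

Choose an orthonormal basis $F_1,\dots,F_{(k-1)^2}$ for the space of blocks, consisting of symmetric and antisymmetric matrices. Apart from its diagonal blocks, $Z-W$ equals $\sum_h\Delta_h\otimes F_h$. Each $\Delta_h$ is a symmetric or antisymmetric $n\times n$ matrix with zero diagonal. Its entries above the diagonal are i.i.d., with mean zero, variance at most $\tau^2$, and finite fourth moment. The Bai--Yin theorem \cite[Chapter 5]{bs} says that a Hermitian matrix with such entries has norm at most $(2\tau+o(1))\sqrt n$ with probability $1-o(1)$, and we apply it to $\Delta_h$ or $\sqrt{-1}\,\Delta_h$. The diagonal blocks of $W$ have norm $O(\sqrt{\log n})$ with probability $1-o(1)$. Hence $\|Z-W\|\le3k^2\tau\sqrt n$ with probability $1-o(1)$, and we take $\tau=\eps/(6k^2)$.
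\end{proof}

\end{document}
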